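\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\tO}{\tilde{O}}
\newcommand{\bd}{{\bm{d}}}
\newcommand{\bt}{{\bm{t}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Parallel Algorithm for Optimal Threshold Labeling\\ with Non-Convex Task Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal regression (OR) is the prediction of a label from $K$ ordered classes. A threshold method maps each of $n$ observations to a real score and cuts the real line at $K-1$ thresholds. Yamasaki and Tanaka proved that, for a convex task loss, the thresholds minimizing the empirical task risk can be optimized independently, and hence in parallel. In this study, we first give a necessary and sufficient condition on the loss for their algorithm to be correct. We then propose a deterministic algorithm of polylogarithmic depth that is exact for every integer-valued loss, convex or not. For polynomially bounded $K$ and loss values, its work is $O(nK\log\log n)$, whereas the best bound that we know of at this depth is $O(nK\log\min\{n,K\})$. The work is $O(nK)$ if violations of convexity are sufficiently sparse. It is $K+n\sqrt K$, up to logarithmic factors, for losses such as the truncated absolute and truncated squared losses.
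\end{abstract}

\section{Introduction}

\emph{Ordinal regression} (\emph{OR}) deals with classification problems whose classes are ordered, as ages, ratings, and questionnaire responses are. \emph{Threshold methods} \citep{mccullagh,linli} treat such a problem in two stages. They learn a \emph{one-dimensional transformation} (\emph{1DT}) of the explanatory variable, and they convert its value to one of $K$ labels by comparison with $K-1$ thresholds. \citet{yamasaki} advocated choosing the thresholds that minimize the empirical task risk (\emph{optimal threshold labeling}). If the $n$ observations have $N$ distinct 1DT values, \emph{dynamic programming} (\emph{DP}) finds these thresholds with $O(NK)$ operations \citep{linli}.

To parallelize this step, \citet{yt} introduced the \emph{independent optimization} (\emph{IO}) algorithm. Their main theorem says that it is correct when the task loss is convex in the prediction. This excludes, among others, robust losses that stop growing for large errors. For general losses one can use the parallel algorithms for shortest paths in grids of \citet{ap} and \citet{aalm}. These have polylogarithmic depth, but they perform $\log\min\{N,K\}$ times as many operations as DP. To our knowledge, this overhead has not been reduced even for polynomially bounded integer weights; see \citet{ding} for a recent account.

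We improve these results in three ways. Let $L$ be the logarithm of the product of $n$, $K$, and the largest loss value.
\begin{itemize}
\item Among losses that are minimized only by the correct label, we characterize those for which the IO algorithm is always optimal. For all the others, its error stays bounded away from zero on arbitrarily large data (Theorem~\ref{thm:IO}).
\item For every integer-valued loss, the proposed \emph{rounding-and-reweighting} (\emph{RR}) algorithm finds an exact optimum with depth $L^{O(1)}$ and work $O(NK\log L)$ (Theorem~\ref{thm:General}). Thus convexity is not needed, and the overhead over DP is only doubly logarithmic.
\item If the loss violates convexity in few places, the work falls to $O(NK)$. For losses consisting of a bounded number of convex polynomial pieces, it falls to $(K+n\sqrt K)L^{O(1)}$ (Theorem~\ref{thm:Few}).
\end{itemize}

The RR algorithm builds on several earlier ideas. Composing Monge matrices of boundary distances is the method of \citet{ap} and \citet{aalm}. Obtaining exact shortest paths from approximate ones by reweighting is due to \citet{ks}; see also \citet{rozhon}. Monge matrices with few nonzero mixed differences were studied by \citet{tiskin}, \citet{russo}, and \citet{ggk}, and our Lemma~\ref{lem:Product} is a parallel variant of their constructions. \citet{gorbachev} uses such matrices to approximate edit distance, and \citet{chen} studies DP with few violated Monge inequalities. The step that connects these ideas here is a rounding that has small relative error in every entry and keeps the Monge property exactly (Lemma~\ref{lem:Round}).

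Section~\ref{sec:Prep} sets up the problem, and Section~\ref{sec:Existing} recalls the existing algorithms. Section~\ref{sec:IO} gives the characterization for the IO algorithm. Section~\ref{sec:RR} describes and analyzes the RR algorithm, and Section~\ref{sec:Conc} closes the paper. Appendix~\ref{sec:Monge} proves the lemmas on Monge matrices.

\section{Preparation}
\label{sec:Prep}

\subsection{Formulation of Ordinal Regression Task and Threshold Method}

We write $[K]:=\{1,\ldots,K\}$; intervals of indices consist of integers. We are given data $(\bx_i,y_i)$, $i\in[n]$, with $y_i\in[K]$ and $K\ge3$, and a learned real-valued 1DT $\hat a$. The \emph{task loss} $\ell(k,l)\ge0$ is the cost of predicting $k$ when the label is $l$. A vector $\bt\in\mathbb R^{K-1}$, ordered or not, defines the labeling $h(z;\bt):=1+\#\{k\mid t_k\le z\}$. We call $\bt$ \emph{optimal} if it minimizes the \emph{empirical task risk}
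\[
\frac1n\sum_{i=1}^n\ell\bigl(h(\hat a(\bx_i);\bt),y_i\bigr).
\]

\subsection{Optimal Threshold Labeling}

Let $\hat a_1<\cdots<\hat a_N$ be the distinct 1DT values, and fix candidate thresholds $c_1<\hat a_1<c_2<\cdots<\hat a_N<c_{N+1}$. Define
\[
M_{j,k}:=\sum_{i:\,\hat a(\bx_i)=\hat a_j}\ell(k,y_i),\qquad
S_{j,k}:=\sum_{j'<j}M_{j',k},\qquad
R_{j,k}:=S_{j,k}-S_{j,k+1},
\]
where $j\in[N+1]$ and $M_{N+1,k}:=0$. The label sequences that threshold vectors induce on $\hat a_1,\ldots,\hat a_N$ are exactly the non-decreasing ones. The problem is therefore to minimize $\sum_{j\in[N]} M_{j,k_j}$ subject to $k_1\le\cdots\le k_N$.

Consider the directed grid of \emph{cells} $(j,k)\in[N+1]\times[K]$. The rightward edge $(j,k)\to(j+1,k)$ has weight $M_{j,k}$, and the upward edge $(j,k)\to(j,k+1)$ has weight $0$. A path from $(a,u)$ to $(b,v)$ is specified by positions $a\le j_u\le\cdots\le j_{v-1}\le b$, where it climbs from $k$ to $k+1$ at $j_k$. Summing over its horizontal segments gives the weight
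\begin{equation}
\label{eq:Path}
S_{b,v}-S_{a,u}+\sum_{k=u}^{v-1}R_{j_k,k}.
\end{equation}
A shortest path from $(1,1)$ to $(N+1,K)$ yields an optimal vector $(c_{j_k})_{k\in[K-1]}$.

\subsection{Model of Computation}

All algorithms are deterministic and run on a concurrent-read exclusive-write parallel random access machine. \emph{Work} is the total number of operations, and \emph{depth} is the parallel time. As in \citet{yt}, the 1DT values have been sorted and, unless stated otherwise, $M$ is given.

In Section~\ref{sec:RR} and Appendix~\ref{sec:Monge}, the loss takes values in $\{0,\ldots,W\}$ with $W\ge1$. We set $L:=\lceil\log_2(nKW)\rceil$ and charge unit cost for arithmetic on $O(L)$-bit integers. The notation $\tO(x)$ means $O(xL^{O(1)})$. An \emph{oracle} for a matrix is a data structure that returns any entry in sequential time $\tO(1)$.

We use standard parallel sorting, and linear-work, logarithmic-depth prefix sums and prefix minima. We also use the following \emph{step-sum structure}. Given step functions $\psi_1,\ldots,\psi_m$ with $s\le2^{O(L)}$ steps in total, store their sum over each dyadic interval of indices. Sorting the jumps and taking prefix sums does this with work $\tO(s)$ and depth $\tO(1)$. Afterwards, $O(L)$ binary searches give any value $\sum_{h<j}\psi_h(i)$ in time $O(L^2)$.

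\section{Existing Algorithms}
\label{sec:Existing}

The DP algorithm evaluates the recursion $F_{j,k}=M_{j,k}+\min_{l\le k}F_{j-1,l}$. By \eqref{eq:Path}, one may instead evaluate $G_{j,k}=R_{j,k}+\min_{i\le j}G_{i,k-1}$. The former takes $N$ rounds of prefix minima, and the latter takes $K-1$ rounds. Backtracking through the stored minimizers gives the following.

\begin{fact}
\label{fact:Scan}
An optimal vector can be found with work $O(NK)$ and depth $O(\min\{N,K\}\log(NK))$.
\end{fact}

The difficult case is thus the one in which both $N$ and $K$ are large. The known tool for that case is the following.

\begin{fact}[\citealp{aalm}]
\label{fact:AALM}
In an $r\times r$ grid with rightward and upward edges of non-negative weight, all distances from the left and bottom sides to the top and right sides can be computed with work $O(r^2\log r)$ and depth $(\log r)^{O(1)}$.
\end{fact}

Applying it to squares of side $\min\{N,K\}$ and combining the results by the same method solves our problem with work $O(NK\log\min\{N,K\})$ and polylogarithmic depth.

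The IO algorithm minimizes each term of the sum in \eqref{eq:Path} separately. It outputs $\hat t_k=c_{j_k}$, where $j_k$ is the first minimizer of $R_{j,k}$ over $j\in[N+1]$. By \eqref{eq:Path}, the output is optimal whenever it is ordered \citep[Theorem~1]{yt}. It is always ordered if
\begin{equation}
\label{eq:Convex}
\ell(k,l)-2\ell(k+1,l)+\ell(k+2,l)\ge0\quad\text{for all }k\in[K-2],\ l\in[K]
\end{equation}
\citep[Theorem~2]{yt}. A related decomposition over thresholds is known for convex isotonic problems \citep{hq}.

\section{Necessary and Sufficient Condition for IO Algorithm}
\label{sec:IO}

We first determine how far \eqref{eq:Convex} can be relaxed without changing the algorithm. The loss may be real-valued in this section.

\begin{theorem}
\label{thm:IO}
Suppose that $\ell(l,l)<\ell(k,l)$ for all $k\ne l$. The following are equivalent.
\begin{itemize}
\item[(a)] The output of the IO algorithm is optimal for all data and 1DTs.
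\item[(b)] The output of the IO algorithm is ordered for all data and 1DTs.
\item[(c)] There are $\lambda_1,\ldots,\lambda_{K-2}>0$ such that, for all $k\in[K-2]$ and $l\in[K]$,
\[
\ell(k+2,l)-\ell(k+1,l)\ge\lambda_k\{\ell(k+1,l)-\ell(k,l)\}.
\]
\end{itemize}
If they fail, there are $\delta>0$ and arbitrarily large data with distinct 1DT values on which the empirical task risk of the output exceeds the minimum by at least $\delta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:IO}]
Let $\bd_k:=(\ell(k,l)-\ell(k+1,l))_{l\in[K]}$, so that (c) reads $\bd_{k+1}\le\lambda_k\bd_k$. Suppose that $j_k>j_{k+1}$, and let $\bv\ge0$ count the labels observed at positions $j_{k+1},\ldots,j_k-1$. The definition of first minimizers gives $\bd_k\cdot\bv<0\le\bd_{k+1}\cdot\bv$, which is impossible under (c). Hence (c) implies (b). By \eqref{eq:Path}, (b) implies (a), and (a) implies that no $\delta$ as in the statement exists. It remains to assume that no such $\delta$ exists and to derive (c).

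Call $\bv\in\mathbb N^K$ \emph{generic} if the numbers $\phi_\bv(k):=\sum_lv_l\ell(k,l)$, $k\in[K]$, are distinct. The vectors $\ell(k,\cdot)$ are distinct, so the rays through generic vectors are dense in the non-negative orthant. For generic $\bv$, let $\mu(\bv)$ be the minimizer of $\phi_\bv$ and let $P(\bv):=\{k\mid\bd_k\cdot\bv>0\}$. Both are invariant under scaling, and no $\bd_k\cdot\bv$ is zero.

Take generic $\bu,\bv$ with $\mu(\bu)\le\mu(\bv)$, and scale $\bu$ so that $|\bd_k\cdot\bu|>|\bd_k\cdot\bv|$ for all $k$. Form data with strictly increasing 1DT values as follows. The first part consists of $r$ copies of a fixed label string with counts $\bu$, and the second part consists of $r$ copies of a fixed string with counts $\bv$. As $r\to\infty$, the function $j\mapsto R_{j,k}$ stays within $O(1)$ of a function that is linear on each part and takes the values
\[
0,\qquad r\,\bd_k\cdot\bu,\qquad r\,\bd_k\cdot(\bu+\bv)
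\]
at the start, the junction, and the end. Its slopes are nonzero and independent of $r$. Thus $j_k$ is within $O(1)$ of the start if $k\in P(\bu)$, of the junction if $k\in P(\bv)\setminus P(\bu)$, and of the end otherwise. The total loss of the output is therefore
\[
r\,\phi_\bu\bigl(1+|P(\bu)|\bigr)+r\,\phi_\bv\bigl(1+|P(\bu)\cup P(\bv)|\bigr)+O(1).
\]
Labeling the two parts by $\mu(\bu)$ and $\mu(\bv)$ is feasible, and by assumption the excess total loss is $o(r)$. Hence
\[
\mu(\bu)=1+|P(\bu)|,\qquad \mu(\bv)=1+|P(\bu)\cup P(\bv)|.
\]
Taking for $\bu$ a multiple of $\bv$ shows that $\mu(\bv)=1+|P(\bv)|$ for every generic $\bv$. Consequently, $\mu(\bu)\le\mu(\bv)$ implies $P(\bu)\subseteq P(\bv)$.

For $l\ge2$, a generic $\bu$ whose direction is close to the $l$-th axis has $\mu(\bu)=l$ and $l-1\in P(\bu)$. Thus $P(\bv)$ contains $\{1,\ldots,\mu(\bv)-1\}$, and it equals this set by cardinality. By density, no $\bv\ge0$ satisfies $\bd_k\cdot\bv<0<\bd_{k+1}\cdot\bv$. In other words, $\min\{-\bd_k\cdot\bv,\bd_{k+1}\cdot\bv\}\le0$ on the probability simplex. The minimax theorem now gives $0\le\theta\le1$ with $\theta\bd_{k+1}\le(1-\theta)\bd_k$. The $k$-th coordinate of $\bd_k$ is negative, so $\theta\ne0$. The $(k+2)$-th coordinate of $\bd_{k+1}$ is positive, so $\theta\neq1$. Therefore (c) holds with $\lambda_k=(1-\theta)/\theta$.
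\end{proof}

Condition (c) says that all the functions $\ell(\cdot,l)$ become convex when the labels are placed at suitable points $z_1<\cdots<z_K$; take $z_{k+2}-z_{k+1}=\lambda_k(z_{k+1}-z_k)$. Such embeddings into the line were studied by \citet{ffw} for the design of surrogate losses. The loss $|\log k-\log l|$ satisfies (c) but not \eqref{eq:Convex}. A loss that increases and then becomes flat, as the zero-one loss and truncated losses do, violates (c). For these losses a different algorithm is required.

\section{Proposed Rounding-and-Reweighting (RR) Algorithm}
\label{sec:RR}

The method behind Fact~\ref{fact:AALM} spends $\Theta(NK)$ work at every scale, because it writes down all boundary distances of all blocks. The RR algorithm uses exact distances only in the smallest blocks, which we call tiles. For larger blocks it uses approximations whose size is nearly linear in the perimeter. It then removes the approximation error by reweighting.

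\subsection{Monge Matrices and Their Rounding}

Let $A$ be a square matrix indexed by an interval, with entries in $\mathbb Z\cup\{+\infty\}$. We call $A$ \emph{band Monge} if it has the following two properties. First, the finite entries of row $i$ occupy an interval $[\lo_i,\hi_i]$ that contains $i$, and $\lo_i,\hi_i$ are non-decreasing in $i$. Second,
\begin{equation}
\label{eq:Monge}
A_{i,j}+A_{i',j'}\le A_{i,j'}+A_{i',j}\quad\text{for }i\le i',\ j\le j'.
\end{equation}
An oracle for such a matrix also stores all $\lo_i$ and $\hi_i$. Dimensions and finite entries have $O(L)$ bits throughout.

The \emph{product} of two matrices is $(X\otimes Y)_{i,j}:=\min_h(X_{i,h}+Y_{h,j})$. \emph{Padding} extends a matrix to a larger index interval, with $0$ in the new diagonal entries and $+\infty$ in the other new entries. We call $A$ \emph{sparse} if, for each pair of adjacent columns $j,j+1$, we hold a partition of the rows into $O(L^2)$ intervals with the following property: on each interval, the finiteness of $A_{i,j}$ and of $A_{i,j+1}$ does not change, and their difference is constant if both are finite. Padding preserves sparsity.

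The next three lemmas are proved in Appendix~\ref{sec:Monge}.

\begin{lemma}
\label{lem:Basic}
Band Monge matrices are closed under transposition, addition of constants to rows or columns, padding, and product. In such a matrix, the first minimizer of row $i$ within a fixed interval of columns is non-decreasing over those $i$ for which the minimum is finite. Given an oracle for an $m\times m$ band Monge matrix, the first minimizers of all rows and columns can be found with work $\tO(m)$ and depth $\tO(1)$.
\end{lemma}

\begin{lemma}
\label{lem:Round}
Let $A\ge0$ be an $m\times m$ band Monge matrix with an oracle, and let $\varepsilon=\Theta(1/L)$ with $\varepsilon<1$. With work $\tO(m)$ and depth $\tO(1)$, one can construct a sparse band Monge matrix $A'$ such that
\[
(1-\varepsilon)A\le A'\le A,
\]
and an oracle for $A'$ that has query time $O(L^2)$ and does not access $A$.
\end{lemma}

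\begin{lemma}
\label{lem:Product}
Let $X,Y$ be $m\times m$ band Monge matrices with oracles of query time $O(L^2)$, and let $X$ be sparse. With work $\tO(m)$ and depth $\tO(1)$, one can construct an oracle for $X\otimes Y$ of query time $O(L^2)$. For a finite entry, it also returns a minimizing middle index.
\end{lemma}

\subsection{Description of Algorithm}

Add dangling edges around the grid, so that every cell is entered from the left and from below and is exited upward and rightward. The added edges have weight $0$. The \emph{inputs} and \emph{outputs} of a rectangle of cells $Q=[a,b]\times[u,v]$ are the edges entering and leaving it. Let $D_Q(e,f)$ be the least weight of a path that enters $Q$ by $e$ and leaves by $f$, counting $f$ but not $e$. It is $+\infty$ if there is no such path.

Cut $Q$ into a left or lower rectangle $Q_1$ and the remaining rectangle $Q_2$. For matrices $A_1,A_2$ indexed by their inputs and outputs, and for an input $e$ and an output $f$ of $Q$, define
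\[
(A_1*A_2)(e,f):=
\begin{cases}
A_1(e,f)&\text{if $e$ enters $Q_1$ and $f$ leaves $Q_1$},\\
A_2(e,f)&\text{if $e$ enters $Q_2$ and $f$ leaves $Q_2$},\\
\min_g\{A_1(e,g)+A_2(g,f)\}&\text{if $e$ enters $Q_1$ and $f$ leaves $Q_2$},\\
+\infty&\text{otherwise},
\end{cases}
\]
where $g$ ranges over the edges crossing the cut. Then $D_Q=D_{Q_1}*D_{Q_2}$.

Give the index $j-k$ to the edge entering $(j,k)$ from the left and to the edge leaving it upward. Give the index $j-k+1$ to its other two edges. Neighboring cells agree on these indices. The inputs of $Q$, and likewise its outputs, are thereby indexed bijectively by $I_Q:=[a-v,b-u+1]$. The size $m_Q:=|I_Q|$ is the width plus the height of $Q$. For a cut as above, $I_Q=I_{Q_1}\cup I_{Q_2}$, and the crossing edges are indexed by $I_{Q_1}\cap I_{Q_2}$. Hence $A_1*A_2$ is the product of $A_1$ and $A_2$ after padding both to $I_Q$. The matrix of a single cell has two equal finite rows, so every $D_Q$ is band Monge by Lemma~\ref{lem:Basic}.

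The algorithm takes a binary tree of such cuts, of height at most $H=\Theta(L)$. Its root is the whole grid $Q_0$, and its leaves are the \emph{tiles}. A \emph{potential} $p$ assigns an integer to every edge that is an input or an output of a tile. Put
\[
D^p_Q(e,f):=D_Q(e,f)+p(e)-p(f).
\]
The values of $p$ on crossing edges cancel, so $D^p_Q=D^p_{Q_1}*D^p_{Q_2}$. Let $e_0$ enter $(1,1)$ from the left, and let $f_0$ leave $(N+1,K)$ upward.

\begin{framed}
\noindent\textbf{RR algorithm.} Start with $p=0$, and repeat the following steps.
\begin{enumerate}
\item \emph{Rounding.} Set $C_T:=D_T^p$ for each tile $T$. From the tiles up to the root, set $C_Q:=C'_{Q_1}*C'_{Q_2}$. The prime denotes the rounding of Lemma~\ref{lem:Round} with $\varepsilon=1/(2H)$.
\item Let $\gamma:=C_{Q_0}(e_0,f_0)$. If $\gamma=0$, trace this entry down the tree through minimizing crossing edges. Return the resulting input and output of each visited tile, and stop.
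\item \emph{Reweighting.} Set $q(e_0):=0$, and $q:=\gamma$ on the other inputs of $Q_0$. Set $q(f_0):=\gamma$, and $q:=0$ on the other outputs. From the root down, for each edge $g$ crossing the cut of $Q$, set
\[
q(g):=\min\Bigl\{\gamma,\ \min_{e\text{ input of }Q_1}\bigl(q(e)+C'_{Q_1}(e,g)\bigr)\Bigr\}.
\]
Replace $p$ by $p+q$.
\end{enumerate}
\end{framed}

\subsection{Optimality and Computational Cost}

The cost of the RR algorithm is governed by the total perimeter of the tiles.

\begin{proposition}
\label{prop:RR}
Suppose that oracles for all tile matrices $D_T$ are given, and let $\Pi:=\sum_Tm_T$. The RR algorithm has work $\tO(\Pi)$ and depth $\tO(1)$. Joining the returned edges by shortest paths inside the visited tiles gives a shortest path from $e_0$ to $f_0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:RR}]
We maintain the invariant that $D_T^p\ge0$ for all tiles, which holds for $p=0$. Let $\Gamma:=D^p_{Q_0}(e_0,f_0)$. This is a non-negative integer, initially at most $nW$. The operation $*$ is monotone and positively homogeneous, and $(1-\varepsilon)^H\ge1/2$. Induction up the tree shows that each $C_Q$ is band Monge and
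\begin{equation}
\label{eq:Half}
\tfrac12D_Q^p\le C_Q\le D_Q^p.
\end{equation}
In particular, $\Gamma/2\le\gamma\le\Gamma$.

Each edge on which $p$ is defined either is an input or output of $Q_0$ or crosses exactly one cut. Thus Step~3 defines $q$ unambiguously, and $0\le q\le\gamma$. Say that $q$ \emph{respects} a matrix $A$ if $q(f)-q(e)\le A(e,f)$ for all $e,f$. We claim that $q$ respects every $C_Q$.

At the root, $q(f)-q(e)$ is positive only for $(e_0,f_0)$, where it equals $\gamma$. So the claim holds there. Suppose that $q$ respects $C_Q$. The inequalities for $C'_{Q_1}$ and $C'_{Q_2}$ that involve no crossing edge are among those for $C_Q$. Those for $C'_{Q_1}(e,g)$ with a crossing edge $g$ hold by the definition of $q(g)$. Finally, consider $C'_{Q_2}(g,f)$. If $q(g)=\gamma$, then $q(f)-q(g)\le0$. Otherwise $q(g)=q(e)+C'_{Q_1}(e,g)$ for some $e$, and
\[
q(f)\le q(e)+C_Q(e,f)\le q(e)+C'_{Q_1}(e,g)+C'_{Q_2}(g,f)=q(g)+C'_{Q_2}(g,f).
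\]
Thus $q$ respects $C'_{Q_1}$ and $C'_{Q_2}$, and hence the larger matrices $C_{Q_1}$ and $C_{Q_2}$. This proves the claim.

At the tiles, the claim says that $D_T^{p+q}\ge0$, so the invariant is preserved. The new value of $\Gamma$ is $\Gamma-\gamma\le\Gamma/2$. The algorithm therefore stops after $O(L)$ iterations. The values of $\gamma$ sum to at most $nW$, so $0\le p\le nW$ and all finite entries are at most $2nW$.

When $\gamma=0$, we have $\Gamma=0$ by \eqref{eq:Half}. All entries are non-negative, and an entry of $C'_Q$ vanishes only if the same entry of $C_Q$ does. Hence Step~2 returns pairs with $D_T^p(e,f)=0$. By telescoping, the joined path has weight $p(f_0)-p(e_0)$. This equals $D_{Q_0}(e_0,f_0)$ because $\Gamma=0$.

In one iteration, a node $Q$ needs two roundings, one product, and one computation of column minima. By Lemmas~\ref{lem:Basic}--\ref{lem:Product}, these take work $\tO(m_Q)$ and depth $\tO(1)$. Every oracle above the tiles has query time $O(L^2)$, so the hidden factors do not grow with the level. Since $m_Q\le m_{Q_1}+m_{Q_2}$, the sizes $m_Q$ on each level sum to at most $\Pi$. There are $O(L)$ levels and $O(L)$ iterations, which gives the stated bounds.
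\end{proof}

Tiles of polylogarithmic side are large enough to absorb all the hidden factors. This gives our main result.

\begin{theorem}
\label{thm:General}
For any data, any 1DT, and any task loss with values in $\{0,\ldots,W\}$, an optimal threshold vector can be computed with work $O(NK\log L)$ and depth $L^{O(1)}$, where $L=\lceil\log_2(nKW)\rceil$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:General}]
Let $\alpha\ge1$ be an absolute constant such that the work in Proposition~\ref{prop:RR} is $O(\Pi L^\alpha)$ when the tile matrices are stored as tables. Let $r$ be the least power of two with $r\ge L^\alpha$. If $\min\{N,K\}<r$, Fact~\ref{fact:Scan} suffices.

Otherwise, use a balanced tree to cut the grid into $O(NK/r^2)$ tiles with sides at most $r$. Fact~\ref{fact:AALM} gives all tile matrices with total work $O(NK\log r)=O(NK\log L)$; a smaller tile is first extended to a square by zero-weight edges that continue its rows and columns and by prohibitively heavy other edges. We have $\Pi=O(NK/r)$, so the RR algorithm takes work $O(NK)$.

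It remains to find the path inside each visited tile. Halve the tile, compute the matrices of both halves by Fact~\ref{fact:AALM}, and choose a minimizing crossing edge if the path crosses the cut. Recurse in parallel into the visited halves, alternating the direction of the cut. A monotone path meets $O(r/\sigma)$ pieces at the scale with sides at most $\sigma$. Summing $O((r/\sigma)\sigma^2\log r)$ over powers of two $\sigma\le r$ gives work $O(r^2\log r)$ per tile. The depth is $(\log r)^{O(1)}$.
\end{proof}

The proof applies to every non-negative integer matrix $M$ whose path weights have $O(L)$ bits. For such inputs, work $\Omega(NK)$ is necessary. Indeed, if $M$ is the all-ones matrix and some entry outside the returned labeling is not read, then changing that entry to $0$ makes the answer wrong. For a real-valued loss and any $\eta>0$, applying the theorem to $\lfloor\ell/\eta\rfloor$ gives an empirical task risk within $\eta$ of the minimum. The work then depends only doubly logarithmically on $\max\ell/\eta$.

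\subsection{Losses with Few Violations of Convexity}

Call a cell $(j,k)\in[N]\times[K-2]$ a \emph{violation} if $M_{j,k}-2M_{j,k+1}+M_{j,k+2}<0$. Under \eqref{eq:Convex} there are none. Independent optimization is valid inside a rectangle without violations, so such a rectangle can serve as a tile however large it is.

\begin{lemma}
\label{lem:Clean}
Suppose that an oracle for $S$ is given, and let $T$ be a single cell or a rectangle without violations. An oracle for $D_T$ can be built with work $\tO(m_T)$ and depth $\tO(1)$. A shortest path between two given cells of $T$ can be found within the same bounds.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:Clean}]
A single cell is trivial, so let $T=[a,b]\times[u,v]$ have no violations. For an interval $J\subseteq[a,b]$ and $k\in[u,v-1]$, let $\pi_J(k)$ be the first minimizer of $R_{j,k}$ over $j\in J$. For $j<j'$ in $J$, the difference
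\[
R_{j',k}-R_{j,k}=\sum_{i=j}^{j'-1}(M_{i,k}-M_{i,k+1})
\]
is non-increasing in $k$. Hence $\pi_J$ is non-decreasing. Define $F_J(k):=\sum_{h=u}^{k-1}\min_{j\in J}R_{j,h}$ for $k\in[u,v]$. Take cells $(a',u')\le(b',v')$ of $T$ and put $J=[a',b']$. By \eqref{eq:Path}, a shortest path between them climbs at the positions $\pi_J(k)$ and has weight
\[
S_{b',v'}-S_{a',u'}+F_J(v')-F_J(u').
\]
A finite entry of $D_T$ is such a weight plus the weight of the output edge, which is also available from $S$. It thus suffices to evaluate $F_J$ and $\pi_J$ in time $\tO(1)$.

For a singleton, $F_{\{j\}}(k)=S_{j,u}-S_{j,k}$. Suppose that $J$ consists of an interval $J_1$ followed by an interval $J_2$. Let $k^*$ be the least $k$ with $\pi_J(k)\in J_2$, or $v$ if there is none. Then
\[
F_J(k)=
\begin{cases}
F_{J_1}(k)&\text{if }k\le k^*,\\
F_{J_2}(k)+F_{J_1}(k^*)-F_{J_2}(k^*)&\text{if }k>k^*.
\end{cases}
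\]
One finds $k^*$ by binary search, comparing the increments of $F_{J_1}$ and $F_{J_2}$. Store $k^*$ and $F_{J_1}(k^*)-F_{J_2}(k^*)$ at every inner node of a balanced tree on $[a,b]$, proceeding level by level from the leaves. For a node $J$, either $F_J(k)$ or $\pi_J(k)$ is then obtained by one descent. The construction therefore has work $\tO(m_T)$ and depth $\tO(1)$. An arbitrary interval $J$ is a union of $O(L)$ nodes. At query time, we join them by the same rule, using $O(L)$ temporary nodes and time $\tO(1)$. To output a path, we evaluate all $\pi_J(k)$ in parallel.
\end{proof}

\begin{theorem}
\label{thm:Few}
For a task loss with values in $\{0,\ldots,W\}$, an optimal threshold vector can be computed with depth $L^{O(1)}$ and the following work.
\begin{itemize}
\item[(a)] $\tO(N+K+\sqrt{\nu NK})$, given an oracle for $S$ and a list of $\nu$ distinct cells that includes all violations.
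\item[(b)] $O(NK)$, if there are at most $NK/L^{\beta}$ violations, where $\beta$ is an absolute constant.
\item[(c)] $\tO(K+n\sqrt{\kappa K})$, if each $\ell(\cdot,l)$ is specified on at most $\kappa\le K$ intervals, on each of which it is a convex polynomial of bounded degree with $O(L)$-bit integer coefficients.
\end{itemize}
In (a) and (c), the matrix $M$ need not be given.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:Few}]
(a) Enclose the grid in a square whose side is a power of two and is $O(N+K)$. Recursively split into quadrants every square of side greater than one that contains a listed cell. Intersect all squares with the grid and discard empty parts. Each split consists of at most two levels of cuts, so we obtain a tree of height $O(L)$ whose tiles satisfy the hypothesis of Lemma~\ref{lem:Clean}. Sorting the listed cells by their square at each scale builds this tree with work $\tO(\nu+1)$ and depth $\tO(1)$. Note that $\nu=O(\sqrt{\nu NK})$.

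The number of split squares of side $\sigma$ is at most $\nu$, and it is also $O(NK/\sigma^2+(N+K)/\sigma)$. Their children therefore contribute
\[
O\bigl(\min\{\nu\sigma,NK/\sigma\}+N+K\bigr)=O\bigl(\sqrt{\nu NK}+N+K\bigr)
\]
to $\Pi$. Sum over the $O(L)$ scales, and apply Lemma~\ref{lem:Clean} and Proposition~\ref{prop:RR}.

(b) Tabulate $S$ and list the violations by prefix sums, with work $O(NK)$. Let $L^{\beta/2}$ bound the hidden factor in (a) when $S$ is a table. If $\min\{N,K\}<L^{\beta/2}$, use Fact~\ref{fact:Scan}. Otherwise each of the three terms in (a) contributes $O(NK)$.

(c) A cell $(j,k)$ can be a violation only if, for some observation $i$ at position $j$, the points $k,k+1,k+2$ do not lie in one piece of $\ell(\cdot,y_i)$. This gives a list of at most $2\kappa n$ cells, from which we remove duplicates by sorting. The coefficient vector of $\ell(\cdot,y_i)$ is a step function of $k$ with at most $\kappa$ steps. Apply the step-sum structure to each coefficient, with the observations sorted by their 1DT values. Evaluating the summed polynomial at $k$ gives an oracle for $S$. This preparation takes work $\tO(\kappa n)$, and $\kappa n\le n\sqrt{\kappa K}$. Now apply (a) with $N\le n$.
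\end{proof}

For example, the truncated losses $\min\{|k-l|,\tau\}$ and $\min\{(k-l)^2,\tau\}$ with $\tau\in\mathbb N$ have $\kappa\le4$. For $N=n\ge K$, the work $\tO(n\sqrt K)$ is smaller than that of the DP and IO algorithms by a factor of $\sqrt K$, up to logarithms. The zero-one loss with distinct 1DT values is a special case in which more is known. It is the longest non-decreasing subsequence problem, for which \citet{chs} achieve nearly linear work with polylogarithmic depth.

\section{Conclusion}
\label{sec:Conc}

We replaced the sufficient condition of \citet{yt} for the IO algorithm by a necessary and sufficient one (Theorem~\ref{thm:IO}). We then showed that the optimal threshold labeling for an arbitrary integer-valued loss can be computed in polylogarithmic depth with a doubly logarithmic overhead over DP (Theorem~\ref{thm:General}). For losses with few violations of convexity, the work matches or falls below that of DP (Theorem~\ref{thm:Few}).

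These results are asymptotic. We have not optimized the powers of $L$, and we make no claim about running times at the data sizes considered by \citet{yt}. We leave open whether the factor $\log L$ in Theorem~\ref{thm:General}, which comes only from the computations inside the tiles, can be removed. We also leave open whether the same bounds hold for exact optimization with real-valued losses.

\appendix
\section{Parallel Operations on Band Monge Matrices}
\label{sec:Monge}

Suppose that the finite entries of a matrix form a band as in the definition. If the right-hand side of \eqref{eq:Monge} is finite, then so is the whole submatrix $[i,i']\times[j,j']$. By summation, it therefore suffices to check \eqref{eq:Monge} on finite $2\times2$ submatrices with adjacent rows and adjacent columns.

\begin{proof}[Proof of Lemma~\ref{lem:Basic}]
These facts are standard for finite Monge matrices, and we check them in the presence of infinite entries. Closure under transposition, addition of constants, and padding follows from the definition and the remark above.

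Let $Z=X\otimes Y$. Row $i$ of $Z$ is finite on the union of the intervals $[\lo^Y_h,\hi^Y_h]$ over $h\in[\lo^X_i,\hi^X_i]$. Each of these intervals contains its index $h$. Hence the union is an interval containing $i$, and its ends are non-decreasing in $i$. Let $i\le i'$ and $j\le j'$, and suppose that
\[
Z_{i,j'}=X_{i,h}+Y_{h,j'},\qquad Z_{i',j}=X_{i',h'}+Y_{h',j}
\]
are finite. If $h\le h'$, bound $Z_{i,j}$ through $h$ and $Z_{i',j'}$ through $h'$, and apply \eqref{eq:Monge} to $Y$. If $h>h'$, bound $Z_{i,j}$ through $h'$ and $Z_{i',j'}$ through $h$, and apply \eqref{eq:Monge} to $X$. In both cases, \eqref{eq:Monge} follows for $Z$.

Suppose that rows $i<i'$ have finite minima with first minimizers $j'$ and $j$, respectively, and that $j<j'$. Then $A_{i,j}>A_{i,j'}$ and $A_{i',j'}\ge A_{i',j}$, contrary to \eqref{eq:Monge}. This proves monotonicity. To find all row minimizers, find that of the middle row, split the range of columns there, and recurse on both halves in parallel. This takes $O(\log m)$ rounds of $O(m)$ queries. Columns are treated by transposition.
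\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Round}]
Let $b_j$ be the minimum of column $j$ and let $\pi_j$ be its first minimizer, which is non-decreasing in $j$. The matrix $B_{i,j}:=A_{i,j}-b_j$ is non-negative and band Monge, and $B_{\pi_j,j}=0$. On the interval of rows where both entries are finite, put $g_j(i):=B_{i,j+1}-B_{i,j}$. This function is non-increasing by \eqref{eq:Monge}.

We first show that each row of $B$ is unimodal. By \eqref{eq:Monge},
\begin{align*}
i\ge\pi_{j+1}&\ \Longrightarrow\ B_{\pi_{j+1},j}+B_{i,j+1}\le B_{i,j}\ \Longrightarrow\ g_j(i)\le0,\\
i\le\pi_j&\ \Longrightarrow\ B_{i,j}+B_{\pi_j,j+1}\le B_{i,j+1}\ \Longrightarrow\ g_j(i)\ge0.
\end{align*}
If $g_j(i)>0>g_{j'}(i)$ with $j<j'$, then $\pi_{j'}<i<\pi_{j+1}\le\pi_{j'}$, a contradiction. Hence the finite part of row $i$ of $B$ is non-increasing up to its first minimizer $\chi_i$ and non-decreasing afterwards. Every finite entry of $A$ is thus a sum of non-negative terms:
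\begin{equation}
\label{eq:Decomp}
A_{i,j}=b_j+B_{i,\chi_i}+\sum_{h=\min\{j,\chi_i\}}^{\max\{j,\chi_i\}-1}|g_h(i)|.
\end{equation}

Let $\rho$ round an integer toward zero, keeping its $\lceil\log_2(1/\varepsilon)\rceil+1$ leading binary digits. The map $\rho$ is non-decreasing, preserves signs, and satisfies $(1-\varepsilon)|x|\le|\rho(x)|\le|x|$. On $O(L)$-bit integers it takes $O(L/\varepsilon)=O(L^2)$ values.

Define $A'$ by replacing $g_h(i)$ with $\rho(g_h(i))$ in \eqref{eq:Decomp}, keeping the infinite entries. Since all terms are non-negative, $(1-\varepsilon)A\le A'\le A$. By the signs of the $g_h(i)$, adjacent finite entries satisfy
\[
A'_{i,j+1}-A'_{i,j}=b_{j+1}-b_j+\rho(g_j(i)).
\]
This is non-increasing in $i$ and takes $O(L^2)$ values. Hence $A'$ is band Monge and has the partitions required for sparsity.

Lemma~\ref{lem:Basic} computes all $b_j$, $\chi_i$, and $B_{i,\chi_i}$. The domain of $g_j$ is found by binary search in the band ends. The steps of $\psi_j:=\rho\circ g_j$ are found by one binary search for each $j$ and each value of $\rho$, all in parallel. Extend each $\psi_j$ by zero outside its domain. Finite entries then satisfy
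\[
A'_{i,j}=b_j+B_{i,\chi_i}+\sum_{h<j}\psi_h(i)-\sum_{h<\chi_i}\psi_h(i).
\]
The step-sum structure evaluates this in time $O(L^2)$ from stored data alone. The total work is $\tO(m)$, and the depth is $\tO(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Product}]
Build a balanced binary tree of intervals on the middle indices. For a node $G$, let $w_G(i,j)$ be the first minimizer of $X_{i,h}+Y_{h,j}$ over $h\in G$, defined when the minimum is finite. Fix $i$. The indices $h\in G$ with finite $X_{i,h}$ form an interval. As in the proof of Lemma~\ref{lem:Basic}, $w_G(i,\cdot)$ is therefore defined on an interval, possibly empty, that can be read from the band ends. On this interval it is non-decreasing, by Lemma~\ref{lem:Basic} applied to the transpose of $Y$ with the finite constants $X_{i,h}$ added.

For an inner node $G$, overlay the row partitions of $X$ that belong to adjacent columns in $G$. This gives $O(|G|L^2)$ intervals of rows, which we call classes. Restricted to $G$, two rows of one class are finite on the same interval and differ there by a constant. Hence they have the same function $w_G(i,\cdot)$.

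For each class, we store the value of $j$ at which $w_G(i,j)$ passes from the left child of $G$ to the right child. A query for $w_G(i,j)$ descends from $G$ to a leaf. At each node it locates the class of $i$ by binary search and compares $j$ with the stored value. This takes time $O(L^2)$. Starting at the root and then querying $X$ and $Y$ once each gives the required oracle.

The stored values are computed level by level from the leaves. For each class, choose one row and perform a binary search over the domain of $w_G(i,\cdot)$. Each step compares the minima over the two children, which are available from the lower levels, and breaks ties in favor of the left child. Each level has $O(mL^2)$ classes, and they are treated in parallel. The total work is $\tO(m)$, and the depth is $\tO(1)$.
\end{proof}

\end{document}
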